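\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\map}{\theta_{\mathrm{map}}}
\newcommand{\Lsc}{L_{\mathrm{sc}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of the Complexity Bounds for Markov Chain Monte Carlo in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

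\begin{document}
\maketitle

\begin{abstract}
Chak and Zanella proved that the Gibbs sampler for Bayesian linear, logistic and Poisson regression with Gaussian design mixes in about $d$ coordinate updates once the sample size $n$ is about as large as the dimension $d$, up to sub-polynomial factors. They also obtained a Wasserstein bound for Hamiltonian Monte Carlo in the first two models. We give a short proof of all of these theorems, with the same priors, initializations and tuning parameters. For the Gibbs sampler, one entropy inequality on a sublevel set of the negative log-posterior covers the three models, without surrogate targets, coupled chains or leave-one-out analysis. In Poisson regression, the argument also reduces the sub-polynomial factor in the number of updates to a squared logarithm and allows data-dependent priors.
\end{abstract}

\section{Introduction}
Bayesian inference for a generalized linear model (GLM) with $n$ observations and $d$ covariates requires computing with a posterior $\Pi\propto e^{-U}$ on $\R^d$. Guarantees for Gaussian approximations of $\Pi$ typically ask for $n\gg d^2$, see e.g.~\cite{KR}. Those for Markov Chain Monte Carlo (MCMC) carry no such restriction, but the sharpest ones need $U$ to be strongly convex and smooth on all of $\R^d$. In GLMs both properties can fail. The curvature of the logistic likelihood vanishes at infinity, that of the Poisson likelihood is unbounded, and heavy-tailed priors contribute negative curvature.

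Chak and Zanella~\cite{CZ} showed that these failures are harmless under Gaussian design. For $n\gtrsim d$, the random scan Gibbs sampler started near the mode needs $\tilde O(d)$ updates in linear, logistic and Poisson regression, where $\gtrsim$ and $\tilde O$ hide sub-polynomial factors. If an update costs $\tilde O(n)$ operations, the total matches the $\tilde O(nd)$ cost of first-order optimization. They gave a companion result for unadjusted Hamiltonian Monte Carlo (HMC) in linear and logistic regression.

Their proof, the only one we know of, is long. For the Gibbs sampler it couples the chain to one with a strongly log-concave and smooth surrogate target. In the Poisson case this coupling survives only while every linear predictor $X_i\cdot\theta$ stays moderate. Showing that it does takes $n$ leave-one-out chains, R\'enyi divergence estimates between chains and a three-way coupling.

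\subsection{Summary of contributions}
We reprove the main results of~\cite{CZ}, namely Theorems~2.3, 2.4 and~2.6 and Lemmata~2.2 and~2.5 therein. Four observations account for the shorter argument.

First, the transport proof of entropy contraction for the Gibbs sampler~\cite{ALZ} is local. It works on any bounded convex set $K$ where $U$ is strongly convex and near which the \emph{diagonal} entries of the Hessian are bounded. From a warm start, the complement of $K$ contributes only an additive error (Theorem~\ref{local}). No second chain is needed.

Second, in Poisson regression the diagonal entries are controlled by $U$ itself. The likelihood contributes
\begin{equation}\label{idea}
\sum_{i=1}^n e^{X_i\cdot\theta}X_{ij}^2\le \Big(\max_{i,j}X_{ij}^2\Big)\sum_{i=1}^n e^{X_i\cdot\theta}
\end{equation}
to $\partial_j^2U(\theta)$, and the last sum is one of the terms of $U$. It is therefore $O(n)$ on a sublevel set $K$ whose complement has exponentially small posterior mass. Individual predictors may be large on $K$, and we never track them along the chain. This replaces the leave-one-out analysis by Lemma~\ref{poismooth}.

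Third, the uniform lower bound on the Hessian follows from two applications of the Cauchy--Schwarz inequality, in place of a VC-dimension argument. Concentration of the posterior then follows by comparison with a product of Laplace densities.

Fourth, for HMC it is unnecessary to redo the contraction analysis of the integrator under local convexity. With high probability the chain coincides pathwise with the chain for a strongly convex potential.

Apart from textbook facts, the only results we import are the estimates of~\cite{BM} for HMC with a globally strongly convex potential. They are stated in Theorem~\ref{BM} and are not used for the Gibbs sampler.

\subsection{Further connections to literature}
The statements, and the plan of combining local curvature with posterior concentration, come from~\cite{CZ}. The proof of Lemma~\ref{step} is the triangular transport argument of Ascolani, Lavenant and Zanella~\cite{ALZ} (see also~\cite{Power}), applied with a conditioned target. That coordinate-wise smoothness suffices for it is also their result. What we add is the localization and its use through~\eqref{idea}. Bounding curvature on a sublevel set by function values is a familiar device in optimization.

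Discarding a set of small mass under a warm start goes back to $s$-conductance~\cite{LS}. Versions for spectral gaps and for couplings appear in~\cite{Atchade} and~\cite{Ob}, and~\cite{WCC} obtains Poincar\'e inequalities on high-probability sets for constrained GLM posteriors. Our warmness constant is exponential in $d$, so we work with entropy, for which the mixing time depends on this constant only doubly logarithmically. The convex penalty that we use for HMC follows the surrogates of~\cite{NW,Alt} and the treatment of the Gibbs sampler in~\cite{CZ}.

Curvature and score bounds of the kind proved in Section~\ref{glm} are known in several forms, see~\cite{SCC,CLM} for logistic regression and~\cite{LR} for the Poisson maximum likelihood estimator. Separating the signal direction from its orthogonal complement, as in Lemma~\ref{score}, is standard for Gaussian design. We prove the versions that we need.

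\subsection{Organization of the paper}
Section~\ref{overview} contains the statements. Sections~\ref{conc}, \ref{hmc} and~\ref{gibbs} treat concentration, HMC and the Gibbs sampler for a general deterministic potential. Their hypotheses are checked for GLMs in Section~\ref{glm}, with two further estimates for Poisson regression in Section~\ref{poi}. Appendix~\ref{algs} defines the algorithms and Appendix~\ref{proofs} substitutes the parameters.

\paragraph*{Notation} We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The closed ball of radius $r$ around $x$ is $B_r(x)$, the coordinate vectors are $e_j$, and $D^2$ is the Hessian. Matrix inequalities are in the sense of quadratic forms. Measures are identified with their densities. Total variation distance is $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, relative entropy is $\mathrm{KL}$, and $W_2$ is the $2$-Wasserstein distance.

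\section{Overview for GLMs}\label{overview}
The data $(Y_i,X_i)_{i\le n}$ are i.i.d. Given $X_i$, the response $Y_i$ has density proportional to $\exp(\phi^{-1}(yX_i\cdot\theta^*-A(X_i\cdot\theta^*)))$ with respect to a base measure, where $\theta^*\in\R^d$. The three models are
\begin{align*}
\text{linear:}&& A(z)&=z^2/2,&\phi&=\sigma^2,& Y_i&\text{ Gaussian with variance }\sigma^2,\\
\text{logistic:}&& A(z)&=\ln(1+e^z),&\phi&=1,&Y_i&\text{ Bernoulli},\\
\text{Poisson:}&& A(z)&=e^z,&\phi&=1,&Y_i&\text{ Poisson}.
\end{align*}
In each case $\E[Y_i|X_i]=A'(X_i\cdot\theta^*)$. Let $X$ be the matrix with rows $X_i$ and let $Y=(Y_i)_{i\le n}$. The prior $\pi\in C^2(\R^d)$ is positive, and may be improper or random. The posterior is
\[
\Pi\propto\pi e^{-\ell},\qquad \ell(\theta)=\phi^{-1}\sum_{i=1}^n\big(A(X_i\cdot\theta)-Y_iX_i\cdot\theta\big).
\]

\begin{assumption}[Gaussian design]\label{A1}
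$X_i\sim N(0,\Sigma)$ with $\Sigma$ positive definite. Writing $\lambda=\lambda_{\max}(\Sigma)$ and $\kappa=\lambda/\lambda_{\min}(\Sigma)$, it holds that $\lambda|\theta^*|^2\le C^*$ for an absolute constant $C^*$.
\end{assumption}

\begin{assumption}[Appropriately scaled priors]\label{A2}
The prior is maximal at $0$. For some $C_\pi\le C^*\lambda$ and $\rho_\pi<1$, the event $B_0=\{\sup_\theta|D^2\ln\pi(\theta)|\le C_\pi d\}$ has probability at least $1-\rho_\pi$.
\end{assumption}

These are the assumptions of~\cite{CZ}. They allow flat priors and suitably scaled Gaussian, Zellner and Student-$t$ priors. Throughout, $\delta,\epsilon\in(0,1)$. The letter $C$ denotes a sufficiently large constant, which may change between occurrences. It depends only on $C^*$ and, for linear regression, polynomially on $\sigma^{\pm1}$. Set
\[
\Lambda_\delta=\begin{cases}\ln(\delta^{-1})&\text{for linear and logistic regression,}\\ e^{C(\ln(\delta^{-1}))^{1/2}}&\text{for Poisson regression.}\end{cases}
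\]

\begin{lemma}\label{mainmap}
Let Assumptions~\ref{A1} and~\ref{A2} hold and let
\begin{equation}\label{n0}
n\ge C\kappa^2(d+\Lambda_\delta).
\end{equation}
There is an event $B\subset B_0$ with $\P(B)\ge\P(B_0)-\delta\ge1-\delta-\rho_\pi$ on which $\ln\Pi$ has exactly one critical point $\map$ in $B_{(\phi/\lambda)^{1/2}}(\theta^*)$.
\end{lemma}

We denote by $\nu_N^{\mathrm{Gibbs}}$ and $\nu_N^{\mathrm{HMC}}$ the laws, given the data, of the $N$th iterates of the algorithms in Appendix~\ref{algs}. Initial laws are also conditional on the data.

\subsection{Linear and logistic regression}
The tuning parameters of~\cite{CZ} are expressed through
\begin{equation}\label{consts}
a=\inf_{|z|\le2\sqrt{C^*}+4}A''(z),\qquad \Lsc=\frac{dC_\pi}{n\lambda}+\frac9\phi,\qquad\bar\kappa=\frac{12\phi\Lsc\kappa}{a}.
\end{equation}
Our $\bar\kappa$ is their $\bar C\kappa(\Sigma)$. In all three models $a\in(0,1]$, so $\bar\kappa\ge108\kappa/a\ge108$.

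\begin{theorem}\label{maingibbs}
In the setting of Lemma~\ref{mainmap}, consider linear or logistic regression with $n\ge C\kappa\ln(\epsilon^{-1})$. Let $\theta_0\sim N(\map,(9\Lsc\lambda n)^{-1}I_d)$ and
\begin{equation}\label{Ngibbs}
N\ge18\bar\kappa d\big(\ln(3/\epsilon)+\ln[1+d\ln(18d\bar\kappa)]\big).
\end{equation}
Then $\TV(\nu_N^{\mathrm{Gibbs}},\Pi)\le\epsilon$ on $B$.
\end{theorem}

For HMC, put $\omega=n/(\Lsc\epsilon^2)$, $J=\lceil8\sqrt2\,\omega^{1/3}(1+35\bar\kappa)^{2/3}\rceil$ and
\begin{equation}\label{hmcpar}
N=\lceil35\bar\kappa\ln(178\omega)\rceil,\qquad h=J^{-1}(8\Lsc\lambda n)^{-1/2},\qquad T=(J-1)h.
\end{equation}

\begin{theorem}\label{mainhmc}
In the setting of Lemma~\ref{mainmap}, consider linear or logistic regression with $n\ge C\kappa^3\ln(\kappa/\epsilon)$. Use the parameters~\eqref{hmcpar} and a starting point with $|\theta_0-\map|\le(\Lsc\lambda)^{-1/2}$. Then $(\lambda n)^{1/2}W_2(\nu_N^{\mathrm{HMC}},\Pi)\le\epsilon$ on $B$.
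\end{theorem}

\subsection{Poisson regression}
\begin{theorem}\label{mainpoi}
In the setting of Lemma~\ref{mainmap}, consider Poisson regression and write $\cL=\ln(2n/(\delta\epsilon))$. Let $\theta_0\sim N(\map,(\zeta\lambda n)^{-1}I_d)$ and suppose
\begin{equation}\label{poicond}
\zeta\ge C\cL^2,\qquad N\ge C\kappa d\cL^2,\qquad n\ge C\kappa\big(d\ln(\kappa\zeta)+\ln(\epsilon^{-1})\big).
\end{equation}
Then $\TV(\nu_N^{\mathrm{Gibbs}},\Pi)\le\epsilon$ on $B$.
\end{theorem}

\begin{corollary}\label{corpoi}
Consider Poisson regression under Assumptions~\ref{A1} and~\ref{A2}, with a deterministic prior. Let $D$ be a large enough absolute constant and let
\begin{gather*}
n\ge D\kappa^2d\,e^{D(\ln(\kappa d/(\delta\epsilon)))^{1/2}},\\
N=\big\lceil D\kappa d\,e^{D(\ln(\kappa dn/(\delta\epsilon)))^{1/2}}\big\rceil,\qquad \zeta=De^{D(\ln(nN/(\delta\epsilon)))^{1/2}}.
\end{gather*}
If $\theta_0\sim N(\map,(\zeta\lambda n)^{-1}I_d)$, then $\TV(\nu_N^{\mathrm{Gibbs}},\Pi)\le\epsilon$ with probability at least $1-\delta$.
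\end{corollary}

\begin{remark}
Lemma~\ref{mainmap} contains Lemmata~2.2 and~2.5 of~\cite{CZ}. Theorems~\ref{maingibbs} and~\ref{mainhmc} are Theorems~2.3 and~2.4 there, with the factor $1+\ln(\kappa d/\delta)$ dropped wherever it occurs in the conditions on $n$. Corollary~\ref{corpoi} is Theorem~2.6 there.
\end{remark}

\section{Concentration under local curvature}\label{conc}
In this and the next two sections, $U\in C^2(\R^d)$ is deterministic and $\Pi=e^{-U}/Z$ is a probability density.

\begin{condition}[Local curvature and linear growth]\label{curv}
$\inf U=0$, and there are $\theta^*\in\R^d$ and $m\ge8d$ such that
\begin{enumerate}[label=(\alph*)]
\item $D^2U\ge mI_d$ on $B_2(\theta^*)$ and $|\nabla U(\theta^*)|\le m/4$;
\item $U(\theta)-U(\theta^*)\ge m|\theta-\theta^*|/4$ whenever $|\theta-\theta^*|\ge1$.
\end{enumerate}
\end{condition}

\begin{lemma}\label{tail}
Assume Condition~\ref{curv}.
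\begin{enumerate}[label=(\roman*)]
\item $U$ has exactly one critical point $\hat\theta$ in $B_1(\theta^*)$. It satisfies $U(\hat\theta)=0$ and $|\hat\theta-\theta^*|\le1/4$. The set $K=\{U<m/4\}$ is a nonempty open convex subset of $B_1(\theta^*)$.
\item Let $\mu$ be a probability density such that, for some $\beta>0$,
\begin{equation}\label{dom}
\mu\le\beta^{d/2}e^{-U}.
\end{equation}
With $M=(441\beta/m)^{d/2}$, it holds that $\mu\le M\Pi$ and $\int e^{U/2}d\Pi\le M$.
\item If $D^2U\le\beta I_d$ on $\R^d$, then $\mu=N(\hat\theta,\beta^{-1}I_d)$ satisfies~\eqref{dom}.
\end{enumerate}
\end{lemma}
\begin{proof}
By (b), $U$ attains its infimum at an interior point $\hat\theta$ of $B_1(\theta^*)$, and $K\subset B_1(\theta^*)$. Strong convexity on this ball gives $m|\hat\theta-\theta^*|\le|\nabla U(\theta^*)|$ and the rest of (i).

For (ii), write $r=|\theta-\hat\theta|$. On $B_1(\theta^*)$ we have $U\ge mr^2/2$. Outside it, $r\le\frac54|\theta-\theta^*|$, so $U\ge mr/5$. Both $mr$ and $mr^2$ are at least $\sqrt{md}\,r-d/4$, because $m\ge d$. Hence $U(\theta)\ge\frac15(\sqrt m\,|\theta-\hat\theta|_1-d/4)$ everywhere, and
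\[
Z\le\int e^{-U/2}\le e^{d/40}(20/\sqrt m)^d\le(441/m)^{d/2}.
\]
This gives $\mu\le\beta^{d/2}Z\Pi\le M\Pi$. Integrating~\eqref{dom} shows that $Z^{-1}\le\beta^{d/2}$, so $\int e^{U/2}d\Pi=Z^{-1}\int e^{-U/2}\le M$. Part (iii) follows from $U\le\beta r^2/2$.
\end{proof}

\section{Hamiltonian Monte Carlo}\label{hmc}
For a potential $V$, let $\Phi_V(x,v)$ be the endpoint of the trajectory~\eqref{integ} from position $x$ and velocity $v$. Trajectories that are compared always share the same uniform variables. We recall the following from Lemma~5, Theorems~6 and~10 and Remark~3 of~\cite{BM}.

\begin{theorem}[Bou-Rabee and Marsden]\label{BM}
Let $V\in C^1(\R^d)$ be $m$-strongly convex with $L$-Lipschitz gradient and minimizer $0$, and let $\tilde\Pi\propto e^{-V}$. Assume $LT^2\le1/8$, let $T/h$ be a positive integer and put $\gamma=mT^2/6$. For all $x,y,v$, almost surely
\begin{equation}\label{contr}
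|\Phi_V(x,v)-\Phi_V(y,v)|\le(1-\gamma)|x-y|.
\end{equation}
The HMC chain has an invariant law whose $W_2$ distance from $\tilde\Pi$ is at most $142\gamma^{-1}(d/m)^{1/2}(Lh^2)^{3/4}$. Moreover, $\int|x|^2d\tilde\Pi\le d/m$.
\end{theorem}

By the triangle inequality, the law $\tilde\nu_N$ of this chain after $N$ steps from $x$ satisfies
\begin{equation}\label{EN}
W_2(\tilde\nu_N,\tilde\Pi)\le\mathcal E_N(|x|),\quad \mathcal E_N(r):=e^{-\gamma N}\Big(r+\sqrt{\tfrac dm}\Big)+\frac{284}{\gamma}\sqrt{\tfrac dm}\,(Lh^2)^{3/4}.
\end{equation}
To transfer~\eqref{EN} to $U$, we need only a crude bound on a single trajectory.

\begin{lemma}\label{apriori}
Suppose $|\nabla V(z)|\le L|z|$ for all $z$ and $LT^2\le1/8$. Then $\Phi_V(x,v)$ and all points $z_i$ at which~\eqref{integ} evaluates the gradient have norm at most $\frac87(|x|+T|v|)$.
\end{lemma}
\begin{proof}
Set $u_{T/h}=0$, so that $z_{T/h}=\Phi_V(x,v)$. Unrolling~\eqref{integ} gives, for $i\le T/h$,
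\[
z_i=x+(ih+u_i)v-\sum_{l<i}h\big((i-l-\tfrac12)h+u_i\big)\nabla V(z_l).
\]
The sum has at most $T/h$ coefficients, each in $[0,hT]$. Therefore $\max_i|z_i|\le|x|+T|v|+LT^2\max_i|z_i|$.
\end{proof}

\begin{theorem}\label{hmcgen}
Assume Condition~\ref{curv} and $-mI_d\le D^2U\le(L-4m)I_d$ on $\R^d$. Let $T,h,\gamma$ be as in Theorem~\ref{BM} and let $|\theta_0-\hat\theta|\le1/3$. The law $\nu_N$ of the $N$th HMC iterate for $U$ satisfies $W_2(\nu_N,\Pi)\le\mathcal E_N(|\theta_0-\hat\theta|)+\mathcal R$, where
\begin{equation}\label{rem}
\mathcal R=4(441L/m)^{d/4}e^{-m/16}+2\cdot3^N\big(N2^{d/2}e^{-\gamma^2/(64T^2)}\big)^{1/4}.
\end{equation}
\end{theorem}
\begin{proof}
Translate so that $\hat\theta=0$. Let $s(\theta)=\max(|\theta-\theta^*|-1,0)$ and $V=U+2ms^2$. The function $s^2$ is $C^1$ and vanishes on $B_1(\theta^*)$. Outside this ball its Hessian has radial eigenvalue $2$ and tangential eigenvalues $2s/(1+s)$, which are at least $1$ outside $B_2(\theta^*)$. So $V$ satisfies the hypotheses of Theorem~\ref{BM}. In view of~\eqref{EN}, it suffices to bound $W_2(\Pi,\tilde\Pi)$ and $W_2(\nu_N,\tilde\nu_N)$ by the two terms of~\eqref{rem}.

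The Talagrand and log-Sobolev inequalities for the $m$-strongly log-concave measure $\tilde\Pi$ (see e.g.~\cite{BL}) give
\[
W_2(\Pi,\tilde\Pi)^2\le\frac2m\mathrm{KL}(\Pi|\tilde\Pi)\le\frac1{m^2}\int|\nabla(V-U)|^2d\Pi=16\int s^2d\Pi.
\]
Where $s>0$, Condition~\ref{curv}(b) and $m\ge8$ yield $e^{U/2}\ge e^{m/8+s}\ge e^{m/8}s^2$. Lemma~\ref{tail}(ii)--(iii) with $\beta=L$ now gives the first term of~\eqref{rem}.

Run the chains $(\theta_k)$ for $U$ and $(\tilde\theta_k)$ for $V$ from $\theta_0$ with the same velocities $v_k$. Let $G$ be the event that $T|v_k|\le\gamma/4$ for all $k<N$. Since $\E e^{|v_k|^2/4}=2^{d/2}$, we have $\P(G^c)\le N2^{d/2}e^{-\gamma^2/(64T^2)}$. By~\eqref{contr} with $y=0$ and Lemma~\ref{apriori},
\[
|\tilde\theta_{k+1}|\le(1-\gamma)|\tilde\theta_k|+\tfrac87T|v_k|,
\]
so on $G$ we have $|\tilde\theta_k|\le1/3$ for all $k\le N$. By Lemma~\ref{apriori} again, this chain then evaluates gradients only in $B_{2/3}(0)\subset B_1(\theta^*)$, where $\nabla V=\nabla U$. Thus $\theta_N=\tilde\theta_N$ on $G$. Finally, Lemma~\ref{apriori} applies to both potentials and $\|Tv_k\|_4\le1$, so by induction $\|\theta_k\|_4$ and $\|\tilde\theta_k\|_4$ are at most $3^k$. H\"older's inequality gives $\|\theta_N-\tilde\theta_N\|_2\le2\cdot3^N\P(G^c)^{1/4}$.
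\end{proof}

\section{Gibbs sampler}\label{gibbs}
Let $P_j$ be the kernel that redraws coordinate $j$ from its conditional law under $\Pi$, let $P=d^{-1}\sum_jP_j$, and write $H(\mu)=\mathrm{KL}(\mu|\Pi)$. By the chain rule, $H(\mu P_j)$ is the relative entropy between the marginals of $\mu$ and $\Pi$ on the coordinates other than $j$. Consequently,
\begin{equation}\label{var}
H(\mu P_j)\le H(\mu')\quad\text{whenever $\mu'$ and $\mu$ share that marginal.}
\end{equation}

\begin{condition}[Local coordinate-wise conditioning]\label{coord}
$K$ is nonempty, bounded, open and convex, $0<m<L$, and for all $x\in K$ and $j\le d$,
\[
D^2U(x)\ge mI_d,\qquad \partial_j^2U(x+se_j)\le L\quad\text{for }|s|\le(m/L)\operatorname{diam}K.
\]
\end{condition}

In this section $t=m/L$ and $\alpha=t/d$. The next lemma is a local form of the main estimate of~\cite{ALZ}.

\begin{lemma}\label{step}
Assume Condition~\ref{coord}. If $\mu$ is a bounded probability density with $\mu(K)=1$, then
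\[
H(\mu P)\le(1-\alpha)H(\mu)+\alpha\ln(1/\Pi(K)).
\]
\end{lemma}
\begin{proof}
For $x,y\in K$, Taylor expansion along each coordinate and then strong convexity give, since $Lt=m$,
\begin{equation}\label{pot}
\begin{split}
\sum_{j=1}^d\big[U(x+t(y_j-x_j)e_j)-U(x)\big]&\le t\nabla U(x)\cdot(y-x)+\frac{tm}2|y-x|^2\\
&\le t\,[U(y)-U(x)].
\end{split}
\end{equation}
Let $\nu=\Pi(\cdot|K)$ and let $\cT$ be the Knothe--Rosenblatt map from $\mu$ to $\nu$. That is, $\cT_j$ depends only on $x_1,\dots,x_j$, and $x_j\mapsto\cT_j(x)$ is the distribution function of $\mu(\cdot|x_{<j})$ followed by the quantile function of $\nu(\cdot|\cT_{<j}(x))$. Here $\mu(\cdot|x_{<j})$ is the law of coordinate $j$ given the earlier ones. As $K$ is bounded, open and convex, each such conditional of $\nu$ has a positive density on a bounded interval. Its quantile function is therefore absolutely continuous, and so is the nondecreasing map $x_j\mapsto\cT_j(x)$. Differentiation gives $\nu(\cT_j|\cT_{<j})\,\partial_j\cT_j=\mu(x_j|x_{<j})$, and hence
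\begin{equation}\label{jac}
\prod_{j=1}^d\partial_j\cT_j(x)=\frac{\mu(x)}{\nu(\cT(x))}\qquad\mu\text{-a.e.}
\end{equation}
Let $\mu_j$ be the image of $\mu$ under $\cS_j(x)=x+t(\cT_j(x)-x_j)e_j$. This map moves only coordinate $j$, so $H(\mu P_j)\le H(\mu_j)$ by~\eqref{var}. It does not matter that $\cS_j(x)$ may leave $K$. The map is strictly increasing in $x_j$, and a one-dimensional change of variables gives $\mu_j(\cS_j(x))=\mu(x)/(1-t+t\,\partial_j\cT_j(x))$. Thus
\[
H(\mu_j)-H(\mu)=\int\big[U\circ\cS_j-U-\ln(1-t+t\,\partial_j\cT_j)\big]d\mu.
\]
Sum over $j$ and use~\eqref{pot}, the inequality $\ln(1-t+tz)\ge t\ln z$ and~\eqref{jac} to obtain
\[
\sum_{j=1}^d[H(\mu P_j)-H(\mu)]\le t\int\Big[U\circ\cT-U+\ln\frac{\nu\circ\cT}{\mu}\Big]d\mu=t\,[H(\nu)-H(\mu)].
\]
The claim follows from convexity of $H$ and $H(\nu)=\ln(1/\Pi(K))$.
\end{proof}

\begin{theorem}\label{local}
Assume Condition~\ref{coord}. For every probability measure $\mu\le M\Pi$ and every $N$,
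\[
H(\mu P^N)\le e^{-\alpha N}\ln M+5\alpha^{-1}M\,\Pi(K^c)^{1/2}.
\]
\end{theorem}
\begin{proof}
Write $\eta=\Pi(K^c)$. Since $\Pi P=\Pi$, the bound $\mu\le M\Pi$ is inherited by every $\mu P^k$. It implies $H(\mu P^k)\le\ln M$, so we may assume $\eta\le1/2$. By iteration, it suffices to prove
\begin{equation}\label{rec}
H(\mu P)\le(1-\alpha)H(\mu)+5M\sqrt\eta.
\end{equation}
Let $w=\mu(K^c)\le M\eta$ and write $\mu=(1-w)\mu'+w\mu''$ with $\mu'=\mu(\cdot|K)$ and $\mu''=\mu(\cdot|K^c)$, omitting any term of zero weight. We have $\mu''P\le(M/w)\Pi$, so convexity and Lemma~\ref{step} give
\[
H(\mu P)\le(1-\alpha)(1-w)H(\mu')+2\eta+w\ln(M/w).
\]
As $\mu'$ and $\mu''$ live on disjoint sets and $\ln z\le\sqrt z$,
\begin{align*}
H(\mu)&=(1-w)H(\mu')+wH(\mu'')+(1-w)\ln(1-w)+w\ln w\\
&\ge(1-w)H(\mu')-2\sqrt w.
\end{align*}
Therefore $H(\mu P)-(1-\alpha)H(\mu)\le2\sqrt w+2\eta+\sqrt{Mw}\le5M\sqrt\eta$, which is~\eqref{rec}.
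\end{proof}

\begin{corollary}\label{mix}
Assume Conditions~\ref{curv} and~\ref{coord} with the same $m$ and with $K=\{U<m/4\}$. Suppose $\TV(\mu_0,\mu)\le\epsilon/2$, where $\mu$ satisfies~\eqref{dom} with $\beta\ge L$. Let $M=(441\beta/m)^{d/2}$. If
\begin{equation}\label{mixcond}
m\ge56\ln(3M/\epsilon),\qquad N\ge(Ld/m)\ln(4\epsilon^{-2}\ln M),
\end{equation}
then $\TV(\mu_0P^N,\Pi)\le\epsilon$.
\end{corollary}
\begin{proof}
Lemma~\ref{tail} and Markov's inequality give $\mu\le M\Pi$ and $\Pi(K^c)\le Me^{-m/8}$. Also $\alpha^{-1}\le d\beta/m\le M^2$. By Theorem~\ref{local} and~\eqref{mixcond},
\[
H(\mu P^N)\le\epsilon^2/4+5M^{7/2}e^{-m/16}\le\epsilon^2/2.
\]
Pinsker's inequality gives $\TV(\mu P^N,\Pi)\le\epsilon/2$, and $\TV(\mu_0P^N,\mu P^N)\le\epsilon/2$.
\end{proof}

\section{Properties of GLMs}\label{glm}
We return to the setting of Section~\ref{overview} and assume~\eqref{n0}. Rescale $\theta$ by $(\lambda/\phi)^{1/2}$, $X$ by $\lambda^{-1/2}$ and $Y$ by $\phi^{-1/2}$. This gives a model of the same type with $\lambda_{\max}(\Sigma)=1$ and
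\[
\ell(\theta)=\sum_{i=1}^n\big(A(X_i\cdot\theta)-Y_iX_i\cdot\theta\big).
\]
Both algorithms commute with the rescaling, provided $h$ and $T$ are scaled like $\theta$. For linear regression we replace $C^*$ by $C^*\max(\sigma^2,\sigma^{-2})$, which leaves $a=1$ unchanged. Then $|\theta^*|^2\le C^*$, and $|D^2\ln\pi|\le C^*d$ on $B_0$. We use these units from now on, while the symbols $\phi,\Lsc,\bar\kappa,\omega$ keep their original values. With $a$ from~\eqref{consts}, fix
\begin{equation}\label{mdef}
m=\frac{an}{16\kappa}.
\end{equation}
The facts used below on nets, Gaussian concentration and sums of independent variables can be found in~\cite{Ver}.

\subsection{Curvature and smoothness}
\begin{lemma}\label{hess}
With probability at least $1-\delta/6$, it holds that $|X|\le1.01\sqrt n$ and $D^2\ell\ge\frac98mI_d$ on $B_2(\theta^*)$.
\end{lemma}
\begin{proof}
Write $X=G\Sigma^{1/2}$, where $G$ has i.i.d.\ standard Gaussian entries. For a fixed unit vector $v$, the variables $|Gv|/\sqrt n$ and $|Gv|_1/n$ are $n^{-1/2}$-Lipschitz functions of $Gv\sim N(0,I_n)$. Their means are at most $1$ and at least $0.797$ respectively. Take a $10^{-3}$-net of the unit sphere with at most $2001^d$ points. By Gaussian concentration and~\eqref{n0}, with probability at least $1-\delta/6$ every point of the net satisfies $|Gv|\le1.001\sqrt n$ and $|Gv|_1\ge0.796n$. The first bound gives $|G|\le1.001\sqrt n/0.999\le1.01\sqrt n$. The second then extends to the whole sphere with a loss of at most $10^{-3}\sqrt n\,|G|$. Hence
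\[
|Xv|\le1.01\sqrt n\,|\Sigma^{1/2}v|,\qquad|Xv|_1\ge0.79n\,|\Sigma^{1/2}v|\qquad\forall v\in\R^d.
\]
Let $R=\sqrt{C^*}+2$, so that $B_2(\theta^*)\subset B_R(0)$. By the definition of $a$, we have $\sqrt{A''(z)}\ge\sqrt a\,(1-|z|/(2R))$ for all $z\in\R$. For $|\theta|\le R$, two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\big(n\,v^\top D^2\ell(\theta)v\big)^{1/2}&\ge\sum_{i=1}^n\sqrt{A''(X_i\cdot\theta)}\,|X_i\cdot v|\ge\sqrt a\Big(|Xv|_1-\frac{|X\theta||Xv|}{2R}\Big)\\
&\ge\sqrt a\,n\,(0.79-1.01^2/2)\,|\Sigma^{1/2}v|.
\end{align*}
The square of the numerical factor exceeds $1/13$, so $D^2\ell(\theta)\ge an\Sigma/13\ge\frac98mI_d$.
\end{proof}

\subsection{Maximum a posteriori}
\begin{lemma}\label{score}
With probability at least $1-5\delta/6$, it holds that $|\nabla\ell(\theta^*)|\le m/8$ and, for Poisson regression, that
\begin{equation}\label{poiev}
\sum_{i=1}^n\big(e^{X_i\cdot\theta^*}+Y_i^2\big)\le Cn,\qquad\max_{i,j}|X_{ij}|\le b:=\big(2\ln(12nd/\delta)\big)^{1/2}.
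\end{equation}
\end{lemma}
\begin{proof}
Write $\Sigma^{1/2}\theta^*=su$ with $|u|=1$ and $s^2\le C^*$. Put $g=Gu$ and $\xi_i=Y_i-A'(sg_i)$, so that $\nabla\ell(\theta^*)=-\Sigma^{1/2}G^\top\xi$. The matrix $G(I_d-uu^\top)$ is independent of $(g,Y)$. Given $(g,Y)$, the vector $G^\top\xi$ is therefore Gaussian with mean $(g\cdot\xi)u$ and covariance $|\xi|^2(I_d-uu^\top)$. With probability at least $1-\delta/6$,
\begin{equation}\label{grad}
|\nabla\ell(\theta^*)|\le|g\cdot\xi|+|\xi|\big(\sqrt d+\sqrt{2\ln(6/\delta)}\big).
\end{equation}
Only scalar averages remain. Let $W_i$ be $g_i\xi_i$, or $\xi_i^2$, or (for Poisson regression) $e^{sg_i}+Y_i^2$. With $\tau=m/(16n)=a/(256\kappa)$, we claim that
\begin{equation}\label{lln}
\P\Big(\Big|\sum_{i=1}^n(W_i-\E W_i)\Big|>\tau n\Big)\le\delta/6.
\end{equation}
In linear and logistic regression, $\xi_i$ is standard Gaussian or bounded by $1$. Bernstein's inequality bounds the probability by $2e^{-n\tau^2/C}$, which suffices by~\eqref{n0}.

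A Poisson variable $Q$ with mean $z$ satisfies $\E Q^p=z\E(Q+1)^{p-1}$, so $\|Q\|_p\le z+p$ by induction on the integer $p$. Together with $\|e^{sg_i}\|_p=e^{ps^2/2}$, this gives $\|W_i\|_p\le e^{Cp}$ in Poisson regression. For $p\ge2$, symmetrization and Khintchine's inequality give $\|\sum_i(W_i-\E W_i)\|_p\le2\sqrt{pn}\,\|W_1\|_p$. So the probability in~\eqref{lln} is at most $(e^{Cp}/(\tau\sqrt n))^p$. For $p=\lceil(\ln(6/\delta))^{1/2}\rceil$, condition~\eqref{n0} makes this at most $e^{-p^2}\le\delta/6$.

Since $\E[g_i\xi_i]=0$ and the other means are at most $C$, we obtain $|g\cdot\xi|\le m/16$, $|\xi|^2\le Cn$ and the first part of~\eqref{poiev}. The last term in~\eqref{grad} is then at most $m/16$ by~\eqref{n0}. Finally, each $X_{ij}$ has variance at most $1$, so the second part of~\eqref{poiev} fails with probability at most $2nde^{-b^2/2}=\delta/6$.
\end{proof}

Let $B$ be the intersection of $B_0$ with the events of Lemmata~\ref{hess} and~\ref{score}, so that $\P(B)\ge\P(B_0)-\delta$. The rest of the paper fixes data in $B$. Put $\Psi=\ln\pi(0)-\ln\pi\ge0$ and $U=\ell+\Psi-\inf(\ell+\Psi)$.

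\begin{prop}\label{verify}
On $B$, the function $U$ is well defined and satisfies Condition~\ref{curv} with $m$ from~\eqref{mdef}. For linear and logistic regression, moreover, $-mI_d\le D^2U\le2nI_d$ on $\R^d$.
\end{prop}
\begin{proof}
We have $\Psi(0)=0$, $\nabla\Psi(0)=0$ and $|D^2\Psi|\le C^*d$. By~\eqref{n0},
\begin{equation}\label{prior}
\max\big(d,\ \sup|D^2\Psi|,\ |\nabla\Psi(\theta^*)|,\ \Psi(\theta^*)\big)\le Cd\le m/8.
\end{equation}
With Lemmata~\ref{hess} and~\ref{score}, this gives $m\ge8d$ and Condition~\ref{curv}(a). The same lemmata give $\ell(\theta^*+x)-\ell(\theta^*)\ge m/2-m/8$ for $|x|=1$. As $\ell$ is convex, this difference is at least $3m|x|/8$ for all $|x|\ge1$. Adding $\Psi(\theta^*+x)-\Psi(\theta^*)\ge-m/8$ shows that $\ell+\Psi$ is bounded below and proves Condition~\ref{curv}(b). For the last assertion, $0\le A''\le1$ gives $0\le D^2\ell\le|X|^2I_d$, and~\eqref{prior} concludes.
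\end{proof}

\section{Poisson regression}\label{poi}
The Hessian is now unbounded, so we check Condition~\ref{coord} and~\eqref{dom} directly. Let $S(\theta)=\sum_ie^{X_i\cdot\theta}=\ell(\theta)+Y\cdot X\theta$ and $K=\{U<m/4\}$.

\begin{lemma}\label{poismooth}
There is an absolute constant $C_1\ge1$ such that, on $B$, we have $S\le C_1n$ on $K$ and Condition~\ref{coord} holds with $L=4C_1nb^2$.
\end{lemma}
\begin{proof}
Let $\theta\in K$. Then $|\theta-\theta^*|\le1$ by Lemma~\ref{tail}(i), and $\ell(\theta)-\ell(\theta^*)\le U(\theta)+\Psi(\theta^*)\le m$. By~\eqref{poiev} and Lemma~\ref{hess},
\[
S(\theta)\le S(\theta^*)+m+|Y||X|\le C_1n.
\]
If $|s|\le(m/L)\operatorname{diam}K$, then $|s|\le2m/L\le1/b$. Moving from $\theta$ to $\theta+se_j$ thus multiplies each $e^{X_i\cdot\theta}$ by at most $e$. By~\eqref{idea} and~\eqref{prior},
\[
\partial_j^2U(\theta+se_j)\le eb^2S(\theta)+m/8\le L.
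\]
The other parts of Condition~\ref{coord} follow from Proposition~\ref{verify} and Lemma~\ref{tail}(i).
\end{proof}

A Gaussian initial law need not be warm for a Poisson posterior, but it becomes so after removing an unlikely event.

\begin{lemma}\label{poistart}
Let $\zeta\ge2b^2\ln(4n/\epsilon)$. On $B$, the law $N(\hat\theta,(\zeta n)^{-1}I_d)$ is within total variation distance $\epsilon/2$ of a density $\mu$ satisfying~\eqref{dom} with $\beta=C\zeta n\ge L$.
\end{lemma}
\begin{proof}
Let $W\sim N(0,(\zeta n)^{-1}I_d)$ and $E=\{w:|Xw|_\infty^2\le d/n\}$. Each $X_i\cdot W$ has variance at most $db^2/(\zeta n)$, so $\P(W\notin E)\le2ne^{-\zeta/(2b^2)}\le\epsilon/2$. Let $\mu$ be the law of $\hat\theta+W$ given $W\in E$. For $w\in E$ we have $|Xw|_\infty\le1$, and Taylor expansion at $\hat\theta\in K$ gives
\[
U(\hat\theta+w)\le\frac e2\,S(\hat\theta)\,\frac dn+\frac m{16}|w|^2\le2C_1d+\frac{\zeta n}2|w|^2.
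\]
Hence $\mu\le2e^{2C_1d}(\zeta n)^{d/2}e^{-U}$. Since $\zeta\ge b^2$, a large enough $C$ also gives $\beta\ge L$.
\end{proof}

\appendix
\section{Algorithms}\label{algs}
\paragraph*{Random scan Gibbs sampler} Given $\theta_k$, choose $j$ uniformly from $\{1,\dots,d\}$. Obtain $\theta_{k+1}$ by redrawing coordinate $j$ from its conditional law under $\Pi$ given the other coordinates.

\paragraph*{Unadjusted HMC} We use the randomized integrator of~\cite{BM}, with step size $h$, duration $T$ and potential $V$. From $(q_0,p_0)=(x,v)$ and independent $u_i\sim\mathrm{Unif}(0,h)$, compute for $0\le i<T/h$
\begin{equation}\label{integ}
z_i=q_i+u_ip_i,\quad q_{i+1}=q_i+hp_i-\tfrac{h^2}2\nabla V(z_i),\quad p_{i+1}=p_i-h\nabla V(z_i),
\end{equation}
and set $\Phi_V(x,v)=q_{T/h}$. The chain for $\Pi\propto e^{-U}$ is $\theta_{k+1}=\Phi_U(\theta_k,v_k)$, with fresh $v_k\sim N(0,I_d)$ and fresh uniform variables at each step.

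\section{Proofs for Section~\ref{overview}}\label{proofs}
We work on $B$, in the units of Section~\ref{glm}. Note that $9\le\phi\Lsc\le C$ and $\bar\kappa\le C\kappa$, and that
\begin{equation}\label{ratio}
\phi\Lsc n/m=4\bar\kappa/3.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{mainmap}]
The ball in the statement has become $B_1(\theta^*)$. Apply Proposition~\ref{verify} and Lemma~\ref{tail}(i), and set $\map=\hat\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{maingibbs}]
By Proposition~\ref{verify}, Condition~\ref{coord} holds on $K=\{U<m/4\}$ with $L=2n$, and $L/m\le\bar\kappa$. The initial law is $N(\hat\theta,\beta^{-1}I_d)$ with $\beta=9\phi\Lsc n=12\bar\kappa m\ge L$. It satisfies~\eqref{dom} by Lemma~\ref{tail}(iii). Since $\bar\kappa\ge108$, we have $M=(5292\bar\kappa)^{d/2}\le(18\bar\kappa)^d$. The first condition in~\eqref{mixcond} thus follows from $n\ge C(\kappa^2d+\kappa\ln(\epsilon^{-1}))$, and the second from~\eqref{Ngibbs}. Corollary~\ref{mix} concludes.
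\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainhmc}]
Put $L=\phi\Lsc n\ge9n$ and $\rho=(\phi\Lsc)^{-1/2}\le1/3$. In the present units, $h=J^{-1}(8L)^{-1/2}$ and $|\theta_0-\hat\theta|\le\rho$, and we must show
\[
W_2(\nu_N^{\mathrm{HMC}},\Pi)\le\epsilon(\phi n)^{-1/2}=\rho\,\omega^{-1/2}.
\]
Theorem~\ref{hmcgen} applies by Proposition~\ref{verify}. By~\eqref{n0} we have $(d/m)^{1/2}\le\rho/10$ and $\omega\ge1$, so $J\ge100$. From~\eqref{ratio} and~\eqref{hmcpar},
\[
\gamma=\frac{(1-1/J)^2}{64\bar\kappa}\ge\frac1{70\bar\kappa},\qquad e^{-\gamma N}\le\frac1{\sqrt{178\omega}},\qquad(Lh^2)^{3/4}\le\frac{\omega^{-1/2}}{181\cdot35\bar\kappa}.
\]
Therefore
\[
\mathcal E_N(\rho)\le\Big(\frac{1.1}{13}+\frac{284\cdot2}{181\cdot10}\Big)\rho\,\omega^{-1/2}\le\frac12\rho\,\omega^{-1/2}.
\]
Since $\gamma^2/T^2\ge8L\gamma^2\ge n/(C\kappa^2)$, the remainder~\eqref{rem} satisfies
\[
\mathcal R\le e^{Cd\ln(2\kappa)-n/(C\kappa)}+e^{C(d+N)-n/(C\kappa^2)},\qquad N\le C\kappa\ln(2n/\epsilon).
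\]
So $\mathcal R\le\frac12\epsilon(\phi n)^{-1/2}$ once $n\ge C'(\kappa^2d+\kappa^3\ln(2n/\epsilon))$, for a constant $C'$ of the same kind as $C$. This follows from the hypotheses on $n$, because $C'\kappa^3\ln n\le n/2+C'\kappa^3\ln(2C'\kappa^3)$ and $\kappa^3\le e\kappa^2+\kappa^3\ln\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainpoi}]
As $d\le n$, we have $b^2\le8\cL$. The first condition in~\eqref{poicond} therefore allows us to use Lemma~\ref{poistart}. Together with Lemma~\ref{poismooth}, this puts us in the setting of Corollary~\ref{mix} with $L/m\le C\kappa\cL$ and $\ln M\le Cd\ln(\kappa\zeta)$. The condition on $n$ in~\eqref{poicond} gives the first part of~\eqref{mixcond}. In particular $\ln M\le m\le n$, so $\ln(4\epsilon^{-2}\ln M)\le2\cL$, and the condition on $N$ gives the second part.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corpoi}]
For large $D$, condition~\eqref{n0} holds. A deterministic prior has $\P(B_0)=1$, so $\P(B)\ge1-\delta$. If $d=1$, a single Gibbs update is an exact draw from $\Pi$. Let $d\ge2$. We check~\eqref{poicond}. Its first two conditions follow from $\cL\le2\ln(n/(\delta\epsilon))$ and $e^{D\sqrt z}\ge z^2$, valid for $D\ge4$ and $z\ge0$.

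For the third, put $x=\kappa d/(\delta\epsilon)\ge2$, $y=\ln(nx)\ge1$ and $u=n/(\kappa d)$. The definitions give $\ln N\le3Dy$, and then
\[
\ln(\kappa\zeta)\le y+\ln D+D\sqrt{4Dy}\le4D^2y.
\]
Since $u\ge De^{D\sqrt{\ln x}}$, we have $D\le2\ln u$ and $y\le\ln u+2\ln x\le3\ln^2u$. Hence
\[
C\kappa\big(d\ln(\kappa\zeta)+\ln(\epsilon^{-1})\big)\le5C\kappa dD^2y\le60C\kappa d\ln^4u\le\kappa du=n,
\]
where the last inequality holds because $u\ge D$ is large.
\end{proof}

\end{document}
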